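\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Precondition:}}
\algrenewcommand\algorithmicensure{\textbf{Postcondition:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rowspan}{\operatorname{rowspan}}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\newcommand{\cpd}[1]{[\![#1]\!]}

\title{Smaller exponents for exact canonical polyadic decomposition\\ over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

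\subsection*{Abstract}
Let $T$ be a concise $n_0\times\dots\times n_{D-1}$ tensor over a finite field $\F$, where $D\ge 3$ and $n_0\ge\dots\ge n_{D-1}$.
Yang showed how to find a rank-$R$ canonical polyadic decomposition (CPD) of $T$, or prove that there is none, in time roughly $|\F|^{(R-n_0)(n_1+\sum_{d\ge 2}n_d)}$.
We replace $n_1+\sum_{d\ge2}n_d$ with $\max(n_1,\sum_{d\ge2}n_d)$, at the price of adding $O(DR^{3/2})$ to the exponent.
For $n\times n\times n$ tensors, this asymptotically halves the exponent whenever $R-n=\omega(\sqrt n)$ and $R=o(n^2)$.
A second algorithm does the same for $n\times\dots\times n$ tensors of any fixed dimension, when $R=\omega(n)$ and $R=o(n^2)$.

For square matrix multiplication tensors, a third algorithm reduces the exponent by a polynomial factor, to $O(R^{3/2})$.
All three algorithms are deterministic and exact, and use polynomial space.

\section{Introduction}
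A \textit{rank-$R$ CPD} of a tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ consists of factor matrices $A_d\in\F^{n_d\times R}$ satisfying
\[T=\cpd{A_0,\dots,A_{D-1}}:=\sum_{0\le t<R}\ \bigotimes_{d}(A_d)_{:,t}.\]
The least $R$ for which they exist is the rank $\rk(T)$.
The best-known application is to the $m^2\times m^2\times m^2$ tensor $\ang{m,m,m}$, whose CPDs are the bilinear algorithms for multiplying $m\times m$ matrices \cite{bcs}.
Computing rank over a finite field is NP-hard \cite{hastad}, so we ask how small the exponent of an exact search can be.

Throughout, $\F$ is finite, $D\ge3$, and $T$ is \textit{concise}: its slices along each axis are linearly independent.
Gaussian elimination reduces any input to this case.
A concise tensor has rank at least its longest side, so we also assume $R\ge n_0\ge\dots\ge n_{D-1}$.
By \textit{rank-$R$ CPD search} we mean returning a rank-$R$ CPD of $T$ or correctly reporting that there is none.

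The main theorem of Yang's thesis \cite{thesis} solves this problem in polynomial space and time
\begin{equation}\label{eq:yang}
O^*\paren{|\F|^{(R-n_0)\sum_{d\ge1}n_d\ +\ \min\paren{R,\ \sum_{d\ge2}n_d}}}.
\end{equation}
Its algorithm guesses, for $R-n_0$ of the terms, the factors on every axis except axis 0.
Our main result shows that it is enough, in effect, to pay for either axis 1 or the later axes.

\begin{theorem}\label{thm:main}
For a concise $T\in\F^{n_0\times\dots\times n_{D-1}}$ with $D\ge3$, rank-$R$ CPD search can be done deterministically in
\[O^*\paren{|\F|^{(R-n_0)\max\paren{n_1,\ \sum_{d\ge2}n_d}\ +\ O(DR^{3/2})}}\]
time and $O^*(1)$ space. For $D=3$, the exponent is $(R-n_0)n_1+O(R^{3/2})$.
\end{theorem}

For shape $n\times n\times n$, the exponent in \eqref{eq:yang} is $2n(R-n)+n$.
If $R-n=\omega(\sqrt n)$ and $R=o(n^2)$, then $R^{3/2}=o(n(R-n))$, and our exponent is $(1+o(1))\,n(R-n)$.
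In this range, the new running time is essentially the square root of the old one.

When $D$ is larger, removing one axis saves less than half of the exponent. The next theorem saves half in every fixed dimension, for shape $n\times\dots\times n$ with $R=\omega(n)$ and $R=o(n^2)$.

\begin{theorem}\label{thm:high}
For a concise $T\in\F^{n_0\times\dots\times n_{D-1}}$ with $D\ge3$, rank-$R$ CPD search can be done deterministically in
\[O^*\paren{|\F|^{R\max\paren{n_1,\ \frac12\sum_{d\ge1}n_d}\ +\ O(D^2R^{3/2})}}\]
time and $O^*(1)$ space.
\end{theorem}

The gain is much greater when the slices of $T$ have low rank.
For $D=3$, let $\sigma(T)$ be the least integer such that, along each of the three axes, the span of the slices has a basis of matrices of rank at most $\sigma(T)$.

\begin{theorem}\label{thm:slices}
For a concise $T\in\F^{n_0\times n_1\times n_2}$, rank-$R$ CPD search can be done deterministically in
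$O^*\paren{|\F|^{O(R^{3/2}+R\,\sigma(T))}}$ time and $O^*(1)$ space.
For $T=\ang{m,m,m}$, the exponent is $O(R^{3/2})$.
\end{theorem}

Over any fixed field, $2m^2-1\le\rk(\ang{m,m,m})=O(m^{2.376})$ \cite{bcs,cw}.
Hence, over a fixed finite field, Theorem \ref{thm:slices} finds an optimal CPD of $\ang{m,m,m}$ and verifies its optimality in $|\F|^{O(m^{3.57})}$ time.
The exponent in \eqref{eq:yang} for the same task is $\Omega(m^4)$.

\section{Previous work}
To our knowledge, the leading term of the exponent in \eqref{eq:yang} has not been improved in polynomial space for tensors of fixed dimension. The closest results are the following.

\begin{itemize}
\item Extending the slice space: $\rk(T)\le R$ exactly when the axis-0 slices lie in the span of $R$ rank-1 tensors \cite{bcs}.
Barbulescu, Detrey, Estibals and Zimmermann \cite{bdez} search for this span by adding rank-1 matrices to the slices, and Covanov \cite{covanov} speeds up their search with symmetries.
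The algorithm behind \eqref{eq:yang} also makes its choices one rank-1 tensor at a time.
A variant for $D=3$ lowers the exponent by an additive $O(R)$ \cite{yang25}.

\item Meet-in-the-middle: as noted in \cite{yang25}, the exponent $\lceil R/2\rceil\sum_d n_d$ is achievable with exponential space.
The leading terms in Theorems \ref{thm:main} and \ref{thm:high} are below this too.

\item Specific small tensors: recent work adds stronger pruning to Yang's search \cite{yang26}, automates lower bounds \cite{wang}, and reports that $\ang{3,3,3}$ has rank 23 over $\F_2$ \cite{tomar}.
These results concern particular inputs, whereas ours are worst-case asymptotic bounds.

\item Circuit reconstruction: \cite{bsv,psv} decompose tensors of very small rank and large dimension $D$. Their aim is polynomial dependence on $D$, with a much larger dependence on $R$.
\end{itemize}

We borrow several tools.
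Sun \cite{sun} tests isomorphism of matrix spaces by fixing a few row and column vectors, then analyzing the low-rank matrices that these vectors miss.
Ivanyos, Mendoza, Qiao, Sun and Zhang \cite{imqsz} sharpened this method, and Lemma \ref{lem:seed} is a version of it for products of codes.
Lemma \ref{lem:bounded} is the bilinear analogue of a lemma of Haramaty and Shpilka \cite{hs}.
Lemma \ref{lem:blocks} follows from the splitting theorem of Lovitz and Petrov \cite{lp}, which is closely related to Kneser's theorem for codes \cite{mz}.
Constraints of the form $y*P\subseteq U$ appear in code-based cryptanalysis under the name \textit{conductors} \cite{bc}.
Our contribution is the three search algorithms and the dimension bounds that control them (Lemmas \ref{lem:advice}, \ref{lem:pair} and \ref{lem:halve}).

\subsection{Notation}
\begin{itemize}
\item We write $q=|\F|$, $s=\lceil\sqrt R\rceil$ and $[R]=\{0,\dots,R-1\}$.
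The notation $O^*$ hides factors polynomial in $\prod_d n_d$, $D$, $R$ and $q$. The constants in the exponents of our theorems are absolute.

\item For a row vector $v\in\F^{n_d}$, the contraction $v\times_dT$ is the linear combination of the axis-$d$ slices with coefficients $v$.
By conciseness, every factor matrix of $T$ has full row rank, so $v\mapsto vA_d$ is injective.

\item A \textit{code} is a subspace $X\subseteq\F^R$, and $X^\perp$ is its dual under the dot product. Its \textit{support} is the set of coordinates on which it is not identically zero.

\item For $I\subseteq[R]$, $\F^I$ is the code of all vectors that vanish outside $I$, and $X|_I$ is the projection of $X$ to $\F^I$.
We call $I$ an \textit{information set} of $X$ if the projection $X\to\F^I$ is bijective.

\item $x*y$ is the entrywise product, and $X*Y=\spn\{x*y: x\in X,\ y\in Y\}$.
The symbol $\prod$ applied to codes refers to this product. The empty product is spanned by the all-ones vector.

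\item $\ang{x,y,z}=\sum_t x_ty_tz_t$ for $x,y,z\in\F^R$. We write $\ang{X,Y,Z}=0$ if this vanishes on $X\times Y\times Z$.
\end{itemize}

\section{Algorithms}
All three algorithms begin by guessing a few linear combinations of the \textit{rows} of the factor matrices.
Write $b_t=(A_1)_{:,t}$ and $c_t=\bigotimes_{d\ge2}(A_d)_{:,t}$.
If we know $x=vA_0$ and $y=wA_1$, then contracting $T$ with $v$ on axis 0 and $w$ on axis 1 gives
\begin{equation}\label{eq:contract}
T(v,w)=\sum_t x_ty_t\,c_t,
\end{equation}
a linear equation in the unknowns $c_t$.
Guessing $O(\sqrt R)$ rows on each of the two axes costs $q^{O(R^{3/2})}$ and produces $R$ or more such equations.
These equations may be highly redundant. We show that when they are, the other factors are correspondingly constrained.

\subsection{Preliminaries}

\begin{lemma}\label{lem:bounded}
Let $\mathcal B$ be a linear space of bilinear forms on $X\times Y$, all of rank at most $\rho$.
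Then there are subspaces $X'\subseteq X$ and $Y'\subseteq Y$, each of codimension at most $2\rho$, such that every form in $\mathcal B$ vanishes on $X'\times Y'$.
\end{lemma}
\begin{proof}
We use induction on $\rho$. We may assume that some $\beta_0\in\mathcal B$ has rank exactly $\rho>0$.
Its left and right kernels $X_1,Y_1$ have codimension $\rho$.

Suppose $\beta\in\mathcal B$ has rank $u$ on $X_1\times Y_1$.
Choose $u$-dimensional $X_2\subseteq X_1$ and $Y_2\subseteq Y_1$ on which $\beta$ is nondegenerate, and put $X_3=\{x:\beta(x,Y_2)=0\}$ and $Y_3=\{y:\beta(X_2,y)=0\}$.
With respect to $X=X_2\oplus X_3$ and $Y=Y_2\oplus Y_3$, both $\beta$ and $\beta+\beta_0$ are block diagonal.
Their first blocks have rank $u$, and their second blocks differ by a form of rank $\rho$.
Thus $2\rho\ge\rk(\beta)+\rk(\beta+\beta_0)\ge2u+\rho$, so $u\le\rho/2$.
Applying the induction hypothesis on $X_1\times Y_1$ costs a further codimension of at most $\rho$.
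\end{proof}

\begin{lemma}\label{lem:seed}
Let $X,Y,N$ be codes with $\dim N\le h$, and let $r\ge1$ be an integer.
There are $S\subseteq X$, $S'\subseteq Y$ of dimension at most $\ell=r+\lceil h/r\rceil$, and $X'\subseteq X$, $Y'\subseteq Y$ of codimension at most $2(r-1)$, such that
\[N\cap(S*S')^\perp\subseteq(X'*Y')^\perp.\]
\end{lemma}
\begin{proof}
For $\nu\in N$, let $\beta_\nu(x,y)=\ang{x,y,\nu}$ on $X\times Y$.
Let $S$ and $S'$ be spanned by independent uniform vectors $x_i\in X$ and $y_j\in Y$, for $0\le i,j<\ell$.

If $\rk(\beta_\nu)\ge r$, the matrix $[\beta_\nu(x_i,y_j)]_{i,j}$ has the form $G_1G_2+C$, where $G_1\in\F^{\ell\times r}$ and $G_2\in\F^{r\times\ell}$ are uniform and $G_1,G_2,C$ are independent.
For fixed $G_2$ and $C$, the equation $G_1G_2=-C$ has at most as many solutions as $G_1G_2=0$.
If $G_1G_2=0$, some subspace $U\subseteq\F^r$ contains the columns of $G_2$ and is orthogonal to the rows of $G_1$.
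For a fixed $U$ this has probability $q^{-\ell r}$, and there are at most $q^{r^2}$ subspaces.
So $\nu\in(S*S')^\perp$ with probability at most $q^{r^2-\ell r}\le q^{-h}$.

There are fewer than $q^h$ nonzero vectors $\nu$.
Hence, for some $S$ and $S'$, every $\nu\in N\cap(S*S')^\perp$ has $\rk(\beta_\nu)\le r-1$.
Apply Lemma \ref{lem:bounded} to these forms.
\end{proof}

Taking $N=\F^R$ and $r=s$ gives the case we use most.

\begin{corollary}\label{cor:seed}
For any codes $X,Y$, there are $S\subseteq X$, $S'\subseteq Y$ of dimension at most $2s$, and $X'\subseteq X$, $Y'\subseteq Y$ of codimension at most $2s$, such that $X'*Y'\subseteq S*S'$.
\end{corollary}

A multiset of nonzero vectors \textit{splits} if it can be divided into two nonempty parts whose spans intersect trivially.

\begin{theorem}[{\cite[Theorem 4]{lp}}]\label{thm:split}
Over any field, consider a multiset of at least two nonzero rank-1 tensors with at least two axes.
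Let $e_j$ be the dimension of the span of their axis-$j$ factors.
If the tensors span a space of dimension at most $\sum_j(e_j-1)$, then the multiset splits.
\end{theorem}

\begin{lemma}\label{lem:blocks}
If $\ang{X,Y,Z}=0$, then $[R]$ can be partitioned into blocks $\Gamma$ such that
\[\dim X|_\Gamma+\dim Y|_\Gamma+\dim Z|_\Gamma\le|\Gamma|+1,\]
and all three dimensions are positive when $|\Gamma|\ge2$.
\end{lemma}
\begin{proof}
Take matrices with row spaces $X,Y,Z$, and let $u_t$ be the tensor product of their $t$-th columns. Then $\sum_tu_t=0$.
Make each $t$ with $u_t=0$ a singleton block. One of its three dimensions is zero, so the inequality holds.

Split the remaining $u_t$ repeatedly until no part splits.
The spans of the parts form a direct sum, so each part $\Gamma$ sums to zero.
Thus $|\Gamma|\ge2$, and its span has dimension at most $|\Gamma|-1$.
Theorem \ref{thm:split} gives $|\Gamma|-1\ge1+\sum_{j}(e_j-1)$, where the three numbers $e_j\ge1$ are the dimensions in the statement.
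\end{proof}

The last two facts are standard.

\begin{lemma}\label{lem:sparse}
If a polynomial $f$ of degree at most $\delta$ is nonzero at some point of $\F^n$, then it is nonzero at a point with at most $\delta$ nonzero coordinates.
\end{lemma}
\begin{proof}
Choose $p$ with $f(p)\ne0$ whose set $I$ of nonzero coordinates is minimal.
If $|I|>\delta$, every monomial misses a variable in $I$, so $\sum_{J\subseteq I}(-1)^{|J|}f(p|_J)=0$.
By minimality, exactly one summand is nonzero, a contradiction.
\end{proof}

Let $V$ denote the span of the axis-0 slices of $T$.

\begin{lemma}[``span test"]\label{lem:test}
Given a space $W\supseteq V$ of dimension at most $R$, we can decide whether $W$ is spanned by rank-1 tensors, and if so return a rank-$R$ CPD of $T$, in $O^*(q^R)$ time and $O^*(1)$ space.
\end{lemma}
\begin{proof}
Enumerate $W$, keeping each rank-1 element that is independent of those already kept. Rank 1 is recognized by Gaussian elimination along each axis.
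If this yields a basis of $W$, express the slices of $T$ in it to obtain $A_0$, and pad with zero columns.
\end{proof}

\subsection{CPD search with advice}
We now prove Theorem \ref{thm:main}.
The algorithm divides the terms into three sets.
For $t\in E$, it determines both $b_t$ and $c_t$ by guessing and by \eqref{eq:contract}.
For $t\in M$, it determines $c_t$ in this way and then obtains a suitable $b_t$ from a linear system.
The terms $t\in F$ are left to the span test.
The division is specified by a short piece of advice, all values of which are tried.

\begin{definition}
\textit{Advice} consists of:
\begin{enumerate}[(a)]
\item vectors $v_i\in\F^{n_0}$, $w_i\in\F^{n_1}$ and $x_i,y_i\in\F^R$, for $0\le i<2s$;
\item codes $P$ and $Y''$ of dimension at most $2s$;
\item a partition $[R]=E\sqcup M\sqcup F$;
\item a code $L=L''+\sum_\Gamma L_\Gamma\subseteq\F^M$, where $\dim L''\le4s$, the sets $\Gamma$ partition $M$ and have size at most $s$, and $L_\Gamma\subseteq\F^\Gamma$.
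\end{enumerate}
From it we compute
\[N=\spn\{x_i*y_j: 0\le i,j<2s\}^\perp,\qquad H=(P*N)^\perp,\qquad \widehat Y=H+Y''.\]
Its \textit{cost} is $\dim\widehat Y|_E+\dim N|_{E\cup M}$.
It \textit{fits} a CPD with $X=\rowspan(A_0)$ and $Y=\rowspan(A_1)$ if
\begin{equation}\label{eq:fit}
x_i=v_iA_0,\qquad y_i=w_iA_1,\qquad Y\subseteq\widehat Y,\qquad X+\F^E=\F^{E\cup F}\oplus L.
\end{equation}
\end{definition}

Advice is described by $O(R\log R)$ bits for the partitions and $O(sR)$ field elements; for the codes $L_\Gamma$, note that $\sum_\Gamma|\Gamma|^2\le sR$.
So there are $q^{O(R^{3/2})}$ possibilities.
The cost counts the vectors $b_t$ and tensors $c_t$ that remain to be guessed.
The central point is that their \textit{combined} number is about $R-n_0$.

\begin{lemma}\label{lem:advice}
Every rank-$R$ CPD of $T$ is fitted by advice of cost at most $R-n_0+9s$.
\end{lemma}
\begin{proof}
\textit{Parts (a) and (b).}
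Apply Corollary \ref{cor:seed} to $X,Y$ to get $S,S',X',Y'$.
Choose $x_i=v_iA_0$ spanning $S$ and $y_i=w_iA_1$ spanning $S'$.
Then $N=(S*S')^\perp$, so $\ang{X',Y',N}=0$.

Apply the corollary again, now to $X'$ and $N$.
This gives $P\subseteq X'$ of dimension at most $2s$, and $X^\circ\subseteq X'$, $N'\subseteq N$ of codimension at most $2s$, with $X^\circ*N'\subseteq P*N$.
By the definition of $H$,
\begin{equation}\label{eq:vanish}
\ang{X^\circ,H,N'}=0.
\end{equation}
Since $P\subseteq X'$, we also have $Y'\subseteq H$.
Let $Y''$ be a complement of $Y'$ in $Y$, so that $Y\subseteq\widehat Y$.

\textit{Part (c).}
Take the blocks that Lemma \ref{lem:blocks} provides for \eqref{eq:vanish}, and put $k_\Gamma=|\Gamma|-\dim X^\circ|_\Gamma\ge0$. Then
\begin{equation}\label{eq:block}
\dim H|_\Gamma+\dim N'|_\Gamma\le k_\Gamma+1.
\end{equation}
Let $\widetilde X=\bigoplus_\Gamma X^\circ|_\Gamma$, which contains $X^\circ$, and let $g=\dim\widetilde X-\dim X^\circ$.
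Since $\dim X=n_0$,
\begin{equation}\label{eq:budget}
g+\sum_\Gamma k_\Gamma=R-\dim X^\circ\le R-n_0+4s.
\end{equation}
Starting from $X^\circ$, add spaces $X^\circ|_\Gamma$ that increase the dimension until $\widetilde X$ is reached. This selects at most $g$ blocks.
Let $E$ be the union of these blocks and all blocks of size greater than $s$.
Then $E$ contains at most $g+s$ blocks, and
\begin{equation}\label{eq:absorb}
X^\circ\subseteq\widetilde X\subseteq X^\circ+\F^E.
\end{equation}
Let $F$ be the union of the singleton blocks outside $E$ with $k_\Gamma=0$, and let $M$ be the rest of $[R]$.

\textit{Part (d).}
Put $L=X|_M$.
We have $\F^F\subseteq\widetilde X\subseteq X+\F^E$, so $X+\F^E=\F^{E\cup F}\oplus L$.
Projecting \eqref{eq:absorb} to $M$ gives $X^\circ|_M=\sum_{\Gamma\subseteq M}X^\circ|_\Gamma$.
This code has codimension at most $4s$ in $L$, so $L$ has the required form. The advice therefore fits.

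\textit{Cost.}
Every block $\Gamma\subseteq M$ satisfies $\dim N'|_\Gamma\le k_\Gamma$.
For a singleton, this holds because $k_\Gamma=1$.
For a larger block, it follows from \eqref{eq:block} and $\dim H|_\Gamma\ge1$.
Passing from $\widehat Y$ to $H$, and from $N$ to $N'$, loses at most $2s$ dimensions each. So the cost is at most
\[4s+\sum_{\Gamma\subseteq E}\paren{\dim H|_\Gamma+\dim N'|_\Gamma}+\sum_{\Gamma\subseteq M}\dim N'|_\Gamma
\ \le\ 4s+(g+s)+\sum_\Gamma k_\Gamma.\]
By \eqref{eq:budget}, this is at most $R-n_0+9s$.
\end{proof}

Algorithm \ref{alg:main} gives the search.

\begin{algorithm}[ht]
\caption{CPD search with advice}\label{alg:main}
\begin{algorithmic}[1]
\Require{$T$ is concise, $D\ge3$, and $R\ge n_0\ge\dots\ge n_{D-1}$}
\Ensure{the output is a rank-$R$ CPD of $T$, or null if $\rk(T)>R$}
\Function{search}{$T,R$}
\For{all advice of cost at most $R-n_0+9s$}
  \State $I\gets$ an information set of $N|_{E\cup M}$
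  \For{all matrices $[b_t]_{t\in E}$ with rows in $\widehat Y|_E$, and all $(c_t)_{t\in I}$ of rank $\le1$}\label{line:guess}
    \State solve the equations $\sum_t(x_i*y_j)_t\,c_t=T(v_i,w_j)$ for the other $c_t$; skip if inconsistent\label{line:solve}
    \State $V^+\gets V+\spn\{b_t\otimes c_t:t\in E\}$
    \State find a basis of $\mathcal S=\{(b'_t)_{t\in M}:\ \sum_{t\in M}z_t\,b'_t\otimes c_t\in V^+\text{ for all }z\in L\}$
    \For{all linear combinations $b'$ of at most $R$ of these basis elements}\label{line:sparse}
      \State $W\gets V^++\spn\{b'_t\otimes c_t:t\in M\}$
      \If{$\dim W\le R$ and the span test succeeds on $W$}
        \State \Return the resulting CPD
      \EndIf
    \EndFor
  \EndFor
\EndFor
\State \Return \textbf{null}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Any CPD that Algorithm \ref{alg:main} returns is valid, by Lemma \ref{lem:test}.
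Conversely, fix a rank-$R$ CPD of $T$.
Consider the iteration that uses the advice of Lemma \ref{lem:advice} and guesses the true values on line \ref{line:guess}.
This iteration occurs because $Y\subseteq\widehat Y$.

By \eqref{eq:contract}, the true $c_t$ satisfy the system on line \ref{line:solve}.
In each entry position, the difference of two solutions is a vector of $N$ that vanishes on $I$, hence on $E\cup M$.
So the algorithm recovers the true $c_t$ for all $t\in E\cup M$.

Define $\Phi(z)=\sum_tz_t\,b_t\otimes c_t$ using the true factors, and let $W_0=\Phi(\F^{E\cup F})$.
Since $V=\Phi(X)$, the last condition in \eqref{eq:fit} gives
\[V^+=\Phi(X+\F^E)=W_0+\Phi(L).\]
Each $b'\in\mathcal S$ defines a linear map
\[\Psi_{b'}:L\to V^+/W_0,\qquad z\mapsto\sum_{t\in M}z_t\,b'_t\otimes c_t+W_0,\]
whose matrix depends linearly on $b'$.
The true tuple $(b_t)_{t\in M}$ lies in $\mathcal S$ and makes this map surjective.
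Surjectivity is witnessed by a nonzero minor of size $\dim(V^+/W_0)\le R$, where the empty minor is 1.
Regard this minor as a polynomial in the coordinates of $b'$ with respect to the computed basis.
By Lemma \ref{lem:sparse}, some $b'$ tried on line \ref{line:sparse} also makes $\Psi_{b'}$ surjective.
For this $b'$,
\[W=\spn\big(\{b_t\otimes c_t:t\in E\cup F\}\cup\{b'_t\otimes c_t:t\in M\}\big).\]
These are $R$ tensors of rank at most 1, so the span test succeeds.

For the running time, let $\mu=\max(n_1,\sum_{d\ge2}n_d)\le DR$.
There are $q^{O(R^{3/2})}$ choices of advice. For each, the number of iterations of line \ref{line:guess} is at most
\[q^{\,n_1\dim\widehat Y|_E\ +\ |I|\sum_{d\ge2}n_d}\le q^{(R-n_0+9s)\mu}\le q^{(R-n_0)\mu+O(DR^{3/2})}.\]
Since $\dim\mathcal S\le R^2$, line \ref{line:sparse} has at most $(1+qR^2)^R=q^{O(R^{3/2})}$ iterations, each taking $O^*(q^R)$ time.
Everything else is linear algebra, and every loop can be enumerated in polynomial space.
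\end{proof}

\subsection{Higher dimensions}
The remaining two algorithms try the thresholds $n_0,\dots,R$ in turn and check each candidate CPD before returning it.
It therefore suffices to show that they succeed when $R=\rk(T)$.
In this subsection and the next, we fix a CPD with $R=\rk(T)$ terms and write $X_d=\rowspan(A_d)$.

\begin{lemma}\label{lem:rank}
For matrices $B_0,\dots,B_{D-1}$ with $R$ columns and any axis $d$,
\[\rk\paren{\cpd{B_0,\dots,B_{D-1}}}\le\dim\prod_{e\ne d}\rowspan(B_e).\]
In particular, $\prod_{e\ne d}X_e=\F^R$ for every $d$, and every $X_d$ has full support.
\end{lemma}
\begin{proof}
The product code is the row space of the matrix with columns $\bigotimes_{e\ne d}(B_e)_{:,t}$.
Choose a basis among these columns, expand the others in it, and absorb the coefficients into axis $d$.
\end{proof}

Apply Corollary \ref{cor:seed} to every pair of the codes $X_d$.
Let $X'_d$ be the intersection of the $D-1$ subcodes of small codimension obtained for axis $d$. It has codimension at most $2Ds$ in $X_d$.
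Choose $P_d\subseteq X'_d$ with the same support as $X_d'$ and dimension at most $1+\log_2R$.
Such a code exists by a union bound, since a random element of $X_d'$ is nonzero at each support coordinate with probability at least $1/2$.
Let $S_d\subseteq X_d$ be the sum of $P_d$, a complement of $X'_d$, and the $D-1$ subcodes of small dimension obtained for axis $d$.
Then $\dim S_d=O(Ds)$, the code $S_d$ has full support, and
\begin{equation}\label{eq:seeds}
X_d=S_d+X'_d,\qquad X'_d*P_e\subseteq S_d*S_e\quad(e\ne d).
\end{equation}

We will guess the factor matrices in the order $A_{D-1},\dots,A_0$.
The freedom left in a row of $A_d$ is measured by $h_d=\dim H_d$, where
\[U_d=\prod_{e<d}S_e*\prod_{e>d}X_e,\qquad
H_d=\{\eta\in U_d^\perp:\ \eta*P_e\subseteq S_d*S_e\text{ for all }e<d\}.\]

\begin{lemma}\label{lem:pair}
We have $h_0=0$, and $h_d+h_{d'}\le R$ whenever $1\le d<d'<D$.
\end{lemma}
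\begin{proof}
Let $G$ be the union of the supports of $X'_e$ over $e<d$.
Suppose $\eta\in H_d$ vanishes on $G$.
Then $\eta*X'_e=0$ for all $e<d$.
Together with $\eta\in U_d^\perp$ and $X_e=S_e+X'_e$, this shows that $\eta$ is orthogonal to $\prod_{e\ne d}X_e=\F^R$, so $\eta=0$.
Hence $H_d$ has an information set $I\subseteq G$. For $d=0$, this gives $h_0=0$.

For $1\le d<d'$, the code
\[K=\sum_{e<d}\Big(P_e*\prod_{j\notin\{e,d,d'\}}S_j\Big)\]
has support $G$. Therefore $(H_d*K)|_I=\F^I$, and $\dim(H_d*K)\ge h_d$.
By the definition of $H_d$,
\[H_d*K\subseteq\prod_{j\ne d'}S_j\subseteq U_{d'}\subseteq H_{d'}^\perp.\]
Thus $h_d\le R-h_{d'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
For every axis, guess a basis of $S_d$ together with its preimages under $v\mapsto vA_d$, the code $P_d$, and $O(Ds)$ linear equations defining $V'_d=\{v:vA_d\in X'_d\}$.
There are $q^{O(D^2R^{3/2})}$ possibilities.

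Suppose these guesses and $A_{D-1},\dots,A_{d+1}$ are correct.
For $v\in V'_d$, the dot products of $vA_d$ with the generators of $U_d$ are known contractions of $T$.
By \eqref{eq:seeds}, also $vA_d*P_e\subseteq S_d*S_e$ for $e<d$.
These linear conditions confine $vA_d$ to a computable coset of $H_d$.
The values on a basis of $V'_d$, together with the guessed preimages, determine $A_d$.
We branch over the resulting candidates, of which there are at most $q^{n_dh_d}$.

Let $\Sigma=\sum_{d\ge1}n_d$ and $B=R\max(n_1,\Sigma/2)$. We claim that $\sum_dn_dh_d\le B$.
This is clear if all $h_d\le R/2$.
If some $h_j>R/2$, Lemma \ref{lem:pair} bounds the sum by $n_jh_j+(\Sigma-n_j)(R-h_j)$.
This expression is affine in $h_j$ and is at most $B$ at both $h_j=R/2$ and $h_j=R$, which proves the claim.

On every branch, compute each $h_d$ from the current guesses, and stop before branching if the running sum of the $n_dh_d$ would exceed $B$.
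The correct branch survives.
The product of the branching factors along any path is at most $q^B$, so each search tree has at most $q^B$ leaves.
A depth-first traversal uses polynomial space.
\end{proof}

\subsection{Low-rank slices}
Now let $D=3$ and $\sigma=\sigma(T)$. This number can be computed in $O^*(q^{n_0})$ time and polynomial space by enumerating contractions.
Put $\tau=\max(\sigma,s)$.
We show that in a minimum-rank CPD, $O(\tau)$ further rows always remove half of the remaining freedom.

\begin{lemma}\label{lem:halve}
Let $N$ be a code with $\dim N\le h\le R$.
There are vectors $v_i\in\F^{n_0}$ and $w_j\in\F^{n_1}$, for $0\le i,j<10\tau$, with at most $2h$ nonzero entries in total, such that the map
\[N\to\F^{10\tau\times10\tau},\qquad \nu\mapsto\big[\ang{v_iA_0,\ w_jA_1,\ \nu}\big]_{i,j}\]
has a kernel of dimension at most $h/2$. The same holds for the other two pairs of axes.
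\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:seed} to $X_0,X_1,N$ with $r=\lfloor h/(8\tau)\rfloor+1$.
Since $h\le\tau^2$, we have $r+\lceil h/r\rceil\le2\tau+8\tau$.
This gives vectors $v_i,w_j$ for which the kernel lies in $(X'*Y')^\perp$, where $X'\subseteq X_0$ and $Y'\subseteq X_1$ have codimension at most $2(r-1)$.

Take a basis of $\{v:vA_0\in X'\}$.
By the definition of $\sigma$, it extends to a basis of $\F^{n_0}$ using at most $2(r-1)$ vectors $v$ with $\rk(v\times_0T)\le\sigma$.
Do the same for $Y'$ on axis 1, and write $T$ in these bases.
Deleting the slices of the added vectors lowers the rank by at most $4(r-1)\sigma\le h/2$.
What remains has a CPD whose first two factor matrices have row spaces $X'$ and $Y'$.
By Lemma \ref{lem:rank},
\[R=\rk(T)\le\dim(X'*Y')+h/2.\]
So the kernel has dimension at most $h/2$.

The rank of the map is witnessed by a minor of size at most $h$.
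This minor has degree at most $2h$ in the entries of the $v_i$ and $w_j$.
By Lemma \ref{lem:sparse}, it is nonzero for some choice with at most $2h$ nonzero entries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slices}]
For each axis $d$, maintain a list of pairs $(v,x)$, where $x$ is a guess for $vA_d$. The lists start empty.
Let $S_d$ now denote the span of the vectors $x$ in list $d$, and let $N_d=(\prod_{e\ne d}S_e)^\perp$.
As in \eqref{eq:contract}, the other two lists impose linear equations on any new guess for $vA_d$.
Their solution set is empty or a coset of $N_d$.

Start with $h=R$. While $h\ge1$, perform the following phase, which begins with $\dim N_d\le h$ for all $d$:
\begin{itemize}
\item Branch over all choices of $20\tau$ vectors $v$ on each axis, with at most $6h$ nonzero entries altogether.
\item For each $v$, branch over the at most $q^h$ values $x$ allowed by the lists at the start of the phase. Add these pairs to the lists.
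\item Discard the branch unless now $\dim N_d\le h/2$ for all $d$. Replace $h$ with $\lfloor h/2\rfloor$.
\end{itemize}
At the end all $N_d$ are zero, so the equations leave at most one candidate for each row of each $A_d$. Solve for these rows and check the CPD.

Suppose the lists are correct at the start of a phase.
Applying Lemma \ref{lem:halve} to each of $N_0,N_1,N_2$ gives a surviving branch on which they are still correct.
Thus the fixed CPD is reached.

Since $R\le\tau^2$, a phase has at most
\[(1+60\tau Rq)^{6h}\,q^{60\tau h}=q^{O(\tau h)}\]
branches. The values of $h$ sum to at most $2R$.
A depth-first traversal therefore takes $O^*(q^{O(\tau R)})$ time and polynomial space, and $\tau R=O(R^{3/2}+R\sigma)$.

Finally, each slice of $\ang{m,m,m}$ has exactly $m$ nonzero entries, so $\sigma\le m\le\sqrt R$ for this tensor.
\end{proof}

\subsection{Barriers}
Our bounds do not improve on \eqref{eq:yang} for all parameters.
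For $D=3$, Theorem \ref{thm:main} saves $(R-n_0)n_2$ in the exponent and spends $O(R^{3/2})$.
For general $n\times n\times n$ tensors, we therefore claim no gain when $R-n=O(\sqrt n)$ or $R=\Theta(n^2)$.
The hidden constants are also too large to help with inputs as small as $\ang{3,3,3}$.

The term $R^{3/2}$ comes from our first step: obtaining $R$ equations of the form \eqref{eq:contract} takes at least $2\sqrt R$ rows, each with $R$ entries.

\begin{problem}
Can rank-$R$ CPD search for $\ang{m,m,m}$ be done in $|\F|^{o(R^{3/2})}$ time?
\end{problem}

For $D\ge4$, Algorithm \ref{alg:main} still guesses every factor of each $c_t$ with $t\in I$.

\begin{problem}
Is the exponent $(R-n_0)n_1+O(R^{3/2})$ achievable in polynomial space for every fixed $D$?
\end{problem}

\section{Conclusion}
A few rows of the factor matrices constrain a CPD strongly, with no genericity or uniqueness assumption.
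For 3-dimensional tensors, they reduce the exponent of exact search from about $(R-n_0)(n_1+n_2)$ to $(R-n_0)n_1+O(R^{3/2})$, and for square matrix multiplication they reduce it to $O(R^{3/2})$.
Our proofs rely on dimension counting over a field.
We leave open whether they extend to the border CPD search of \cite{thesis}, which takes place over truncated polynomial rings.

\end{document}
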